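# Spreading Processes with Phase-Type Transmissions Need Not Have an Epidemic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability criteria for the susceptible-infected-susceptible (SIS) model certify extinction at every recovery rate above some value. We ask whether the exact process has this threshold structure. We use the model of Ogura and Preciado, in which an infected node recovers at an exponential rate and transmits to all its neighbors at the epochs of a phase-type renewal process. For every compact interval $J$ of positive recovery rates, we find one mixture of two exponential distributions for which the survival sets of connected, locally finite graphs, restricted to $J$, are exactly the $F_\sigma$ subsets of $J$. On one network, for instance, the infection survives at a rate in $J$ if and only if that rate is rational. These networks have unbounded degrees. If the mixture may have more phases and depend on the sets, survival and extinction can be prescribed on any two disjoint compact sets of positive rates with bounded degrees. For every finite mixture of exponentials, we also compute the growth exponent of the mean extinction time on complete graphs.

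## I. Introduction

A standard way to contain a spreading process over a network is to spend resources on faster recovery [4]. With exponential transmission times this can never hurt: a simple coupling shows that the infection survives below a critical recovery rate and dies out above it.

Transmission times in practice are often far from exponential, and thresholds for general distributions have been derived by approximation in [2], [3]. Ogura and Preciado [1] gave a rigorous treatment of phase-type distributions. Under irreducibility and positivity assumptions, they proved that the infection-free state is exponentially stable when the spectral radius of the graph is less than $(1-f(\delta))/f(\delta)$. Here $\delta$ is the recovery rate and $f$ is the Laplace transform of the inter-transmission time. This condition holds on a half-line of rates. What does the set of rates at which the infection actually survives look like?

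A few results of this kind are available for other models. Re-entrant transitions occur in the epidemic models of [5], [6], and the growth models of [7], [8] fail to be monotone on suitable graphs. Closest to our question, Deijfen and Häggström [9] realized various irregular sets as coexistence regions of the two-type Richardson model. They also proved that such a region contains at most countably many of its boundary points, which excludes Cantor sets.

In this paper, we characterize the survival sets of the model in [1] on any compact interval of rates. The only constraint is that the set be a countable union of closed sets. One two-phase distribution, depending only on the interval, realizes all such sets as the graph varies over locally finite graphs (Theorem V.3). Cantor sets and the rationals occur, whereas the irrationals do not. With bounded degrees, and a distribution chosen for the purpose, survival and extinction can be prescribed on any two disjoint compact sets (Theorem VI.1). For finite mixtures of exponentials, the mean extinction time on the complete graph with $n$ nodes is
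$$\Bigl(1+\frac{\delta f'(\delta)}{1-f(\delta)}\Bigr)^{-n+o(n)}$$
(Theorem III.5), which can increase with $\delta$. The complete graph with independent Poisson contacts and general recovery times is treated in [10].

The mechanism is that recovery followed by reinfection restarts a transmission clock that has fallen into a long wait, as in stochastic resetting [11]. Our graphs weigh the lifetime of a dense subgraph against the cost of crossing a path, an idea from [12], [13]. Chains of increasingly reliable tests are in the spirit of [9], and coupling renewal processes through hazard rates is classical [14]. The key new step is a convexity argument. It produces a finite subgraph that blocks the infection on an arbitrarily short prescribed interval of rates, even though we do not know the cost of crossing a path explicitly.

The paper is organized as follows. Section II states the model. Sections III and IV analyze the two building blocks. Section V proves the characterization, and Section VI treats bounded degrees. Section VII gives a numerical example.

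### A. Mathematical Preliminaries

Graphs are undirected, connected, locally finite, and rooted. We write $I$ for the identity matrix, $\mathbf 1$ for the all-one vector, and $\eta(\cdot)$ for the maximum real part of the eigenvalues of a matrix. A set is $F_\sigma$ if it is a countable union of closed sets. For an interval $W$, we denote by $2W$ and $4W$ the concentric intervals that are two and four times as long.

**Lemma I.1.** Let $F$ be an $F_\sigma$ subset of the interior $\Theta^\circ$ of a nondegenerate compact interval $\Theta$. There are $s_k<t_k$ in $\Theta$ and $\epsilon_k>0$ ($k\ge1$) such that:

1. if $\theta\in F$, then $(\theta-s_k)(\theta-t_k)\ge\epsilon_k$ for all large $k$;
2. if $\theta\in\Theta^\circ\setminus F$, then $(\theta-s_k)(\theta-t_k)\le-\epsilon_k$ for infinitely many $k$.

*Proof.* Write $F$ as an increasing union of compact sets $F_j$. Cut each component of $\Theta^\circ\setminus F_j$ into consecutive compact intervals $W$ that accumulate only at its endpoints, each of length at most a quarter of its distance to those endpoints. Then $4W$ lies in the component, and for fixed $j$ each point lies in finitely many $4W$.

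Enumerate the intervals $2W$ over all $j$ as $[s_k,t_k]$, and put $\epsilon_k=3|W|^2/4$. The quadratic is at most $-\epsilon_k$ on $W$ and at least $\epsilon_k$ off $4W$. A point of $\Theta^\circ\setminus F$ lies in some $W$ for every $j$. A point of $F_{j_0}$ lies in no $4W$ with $j\ge j_0$, and hence in finitely many altogether. ∎

## II. SIS Model with Phase-Type Transmission Times

We consider the model of [1] with exponential recovery times.

**Definition II.1.** Let $\mathcal G$ be a graph, $T$ a phase-type random variable, and $\delta>0$. The *SIS model* evolves by the following rules, with all clocks independent.

- D1) An infected node becomes susceptible at rate $\delta$.
- D2) On becoming infected, a node starts a renewal process with gaps distributed as $T$. At each renewal before its recovery it *broadcasts*, and all its neighbors are *hit*. A hit infects a susceptible node and does not affect an infected one.
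- D3) The root becomes infected at time $0$, and all other nodes are susceptible.

The *survival probability* is the limit, as $r\to\infty$, of the probability that a node at distance $r$ from the root is ever infected. The *survival set* $\mathcal S(\mathcal G)$ consists of the rates $\delta$ at which it is positive.

**Proposition II.2.** The set $\mathcal S(\mathcal G)$ is always $F_\sigma$.

*Proof.* The probability of reaching distance $r$ is an absorption probability of a finite Markov chain, and so is continuous in $\delta>0$. The survival probability is a decreasing limit of these functions. Hence the set where it is at least $1/k$ is closed in $(0,\infty)$. ∎

From now on we make the following assumption.

**Assumption II.3.** We have $\Pr(T>t)=\sum_j\phi_je^{-\lambda_jt}$, a finite sum with all $\phi_j,\lambda_j>0$. The rate $\delta$ lies in a compact interval $D\subset(0,\infty)$.

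Thus $T$ has the phase-type representation $(\phi,S)$ with $S=-\operatorname{diag}(\lambda_j)$. Its hazard rate $h$ is nonincreasing and lies between $h_-=\min_j\lambda_j$ and $h_+=\sum_j\phi_j\lambda_j$. With $f(s)=E[e^{-sT}]$, define
$$a(\delta)=-\log\Bigl(1+\frac{\delta f'(\delta)}{1-f(\delta)}\Bigr),\qquad b(\delta)=-\frac{\eta(\mathcal M)}{\delta},\qquad \mathcal M=S+\delta(\mathbf 1\phi^\top-I).$$
We note that
$$\text{if }\beta\in(0,1)\text{ and }\beta=f(\delta(1-\beta)),\text{ then }b(\delta)=\beta. \tag{1}$$
Indeed, the positive vector with entries $1/(\lambda_j+\delta(1-\beta))$ is then an eigenvector of the irreducible Metzler matrix $\mathcal M$, with eigenvalue $-\delta\beta$.

In Sections II–IV, the positive constants $c,C$ depend only on the law of $T$ and on $D$. All estimates are uniform in $\delta\in D$.

### A. Poisson Representation

Give each node $i$ two independent *clocks*: a Poisson process of *marks* on $\mathbb R$ with rate $\delta$, and a unit-intensity Poisson process of *points* on $\mathbb R\times[0,h_+]$. The *age* of an infected node is the time since its latest infection or broadcast. An infected node recovers at its next mark, and it broadcasts at a point $(t,y)$ if $y\le h(\text{age})$.

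A point with $y\le h_-$ is called *sure*, since it makes an infected node broadcast at any age. Asking for no marks and for successive sure points along a geodesic gives the following fact.

**(F)** If a node within distance $r$ of $i$ is infected at a stopping time, then $i$ broadcasts in the next time unit with conditional probability at least $c_r>0$.

The *restarted node* $Y_i$ uses the clocks of $i$ but is always infected. Its age is *reset* to zero at its marks and at its broadcasts. The processes $Y_i$ are stationary and independent.

The *$\Delta$-shadow* of a mark $r$ is the set of $(t,y)$ such that either $r<t\le r+\Delta$, or $t>r+\Delta$ and $h(t-r)<y\le h(t-r-\Delta)$. Since $h$ is monotone, its area is at most $2h_+\Delta$.

**Lemma II.4.**

1. Suppose $i$ has age zero at time $0$. Then every later broadcast of $Y_i$ at which $i$ is infected is a broadcast of $i$.
2. Let $r<r'$ be consecutive marks. Suppose $i$ is hit in $(r,r+\Delta]$ and the $\Delta$-shadow of $r$ has no point before $r'$. Then $i$ and $Y_i$ have the same broadcasts in $(r,r')$.

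*Proof.* For 1, the age of $i$ is at most that of $Y_i$ at each infection. While this holds, a broadcast of $Y_i$ is also one of $i$, so the inequality persists.

For 2, neither broadcasts by time $r+\Delta$. Afterwards, until one of them broadcasts, both hazard rates lie between $h(t-r)$ and $h(t-r-\Delta)$. Their first broadcasts therefore coincide, and from then on their ages agree. ∎

The next lemma gives the meaning of $a$ and $b$.

**Lemma II.5.**

1. The first reset of $Y_i$ after a fixed time is a mark with probability $e^{-a}$.

Now let a node be infected at time $0$ and be hit at deterministic times.

2. If there are no hits after time $t$, the node never broadcasts with probability at least $ce^{-\delta bt}$.
3. Suppose its initial age is zero and every interval $(r,r+\Delta]$ with $0\le r\le t$ contains a hit. Then it is silent on $(0,t]$ with probability at most $Ce^{-\delta bt}+e^{2\delta t-1/(h_+\Delta)}$.

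*Proof.* Let $R$ be exponential with rate $\delta$, and let $g(s)=\int_0^\infty e^{-st}\Pr(T>t)\,dt=(1-f(s))/s$. The resets form a renewal process with gaps $\min(R,T)$. The probability in 1 is therefore
$$\frac{E[R;R<T]}{E[\min(R,T)]}=-\frac{\delta g'(\delta)}{g(\delta)}=e^{-a}.$$

Given the marks, the node is silent on $(0,t]$ with probability $e^{-H}$, where $H$ is its integrated hazard along the silent trajectory. Let $H^*$ be the same quantity for a restarted node of initial age zero. In terms of phases, $E[e^{-H^*}]=\phi^\top e^{\mathcal Mt}\mathbf 1$. By the Perron–Frobenius theorem, this lies between $ce^{-\delta bt}$ and $Ce^{-\delta bt}$.

Before the first mark the node is at least as old as the restarted node. After each mark it runs through an initial part of the same ages. Hence $H\le H^*$. After time $t$ it recovers without broadcasting with probability at least $\delta/(\delta+h_+)$. This proves 2.

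In 3 we have $H\ge H^*-h_+\Delta M$, where $M$ is the number of marks in $(0,t]$. Split according to whether $M\le1/(h_+\Delta)$, and use $E[e^M]\le e^{2\delta t}$. ∎

## III. Lifetime of a Reservoir

Let $n\ge1$ and $m\in\{0\}\cup[1,\infty)$. The *reservoir* $\mathcal H(n,m)$ consists of a *hub* $o$, a set $Q$ of $n$ nodes forming a complete graph with $o$, and $\lfloor e^m\rfloor-1$ leaves attached to $o$. In this section we show that its lifetime is about $e^{na+mb}$.

The reservoir is part of a finite graph and is joined to the rest only through $o$. We start at the first broadcast of $o$, so that the nodes of $Q$ have age zero. The state outside the reservoir is arbitrary. Let $N$ be the number of broadcasts of $o$, and let $\zeta$ be the time of the last one.

As long as $o$ is silent, the hits it receives do not depend on its own clocks. We may therefore apply Lemma II.5 to it after conditioning on all other clocks.

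**Lemma III.1.** Let $1\le\xi\le m$ and $\Delta=e^{-\xi/2}$, and measure time from any broadcast of $o$. There is an event, determined by the future clocks of the leaves, on which $o$ is hit in every interval $(r,r+\Delta]$ with $0\le r\le(m-\xi)/\delta$. Its probability is at least $1-Cme^{\xi/2}\exp(-ce^{\xi/2})$.

*Proof.* Put $t=(m-\xi)/\delta$. There are at least $e^m/4$ leaves, all infected at time $0$. Fix an interval of the grid of mesh $\Delta/2$ inside $[0,t+1]$. A given leaf has no mark in $(0,t+1]$ and has a sure point in this interval with probability at least $ce^{\xi-m}\Delta$. So no leaf does with probability at most $\exp(-ce^{\xi/2})$. Sum over the grid. ∎

Call a time *bad* if the next reset of every $Y_i$, $i\in Q$, is a mark. If a closed interval of length $\tau$ contains a bad time, then either its right endpoint is bad, or it contains a mark of one node after which the next resets of the other $n-1$ nodes are marks. By Lemma II.5 and independence,
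$$\Pr(\text{the interval contains a bad time})\le(1+n\delta\tau)e^{-(n-1)a}. \tag{2}$$

**Proposition III.2.** As $n+m\to\infty$, uniformly in $L\ge0$,
$$\Pr(\zeta\le L)\le(L+1)e^{-na-mb+o(n+m)}.$$

*Proof.* Condition on all clocks of $Q$. Apply Lemma III.1 with $\xi=\sqrt m$, and then Lemma II.5(3). Given the past, a broadcast of $o$ is its last with probability at most $Ce^{-mb+C\sqrt m}$. This bound is trivial for $m=0$. The expected number of broadcasts of $o$ in $[k,k+1)$ is at most $1+h_+$. Hence
$$\Pr(\zeta\in[k,k+1)\mid\text{clocks of }Q)\le Ce^{-mb+C\sqrt m}. \tag{3}$$

Let $s\ge\zeta$ be the time of the last broadcast in $Q\cup\{o\}$. All of $Q$ is infected at time $s$, so $s$ is bad by Lemma II.4(1). Put $\tau=(n+m)^2+2$. The probability that $\zeta\in[k,k+1)$ and $s\le k+\tau$ is at most the product of the bounds (2) and (3).

If instead $\zeta\in[k,k+1)$ and $s>k+\tau$, then $Q$ contains an infected node throughout $[k+1,k+\tau]$ while $o$ is silent. By (F), this has probability at most $Ce^{-c\tau}$. Sum over $0\le k\le L$. ∎

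For the converse bound, we need a way to switch off $Q$ at the right cost.

**Lemma III.3.** Let $n$ be large and $t_0=n^{1/4}$, and measure time from any broadcast of $o$. There is an event $\mathcal D$ of probability at least $e^{-na-Cn^{3/4}}$, determined by the clocks of $o$ on $(0,t_0]$ and of $Q$ on $(0,2t_0]$, with the following property. On $\mathcal D$, as long as $o$ stays silent after $t_0$, no node of $Q$ broadcasts after $t_0$, and none is infected from time $2t_0$ on.

*Proof.* Let $\Delta=1/t_0$. Require that $o$ have no mark in $(0,t_0]$ and a sure point in each grid interval of length $\Delta/2$ there. This has probability at least $\exp(-C\sqrt n\log n)$.

For $i\in Q$, let $r<t_0<r'$ be consecutive marks. Require that

- $0<r\le t_0-\Delta$ and $r'\le2t_0$;
- the $\Delta$-shadow of $r$ have no point before $r'$;
- $Y_i$ be silent on $(t_0,r')$.

These events are independent over $i$, and each has probability at least $e^{-a}-2e^{-\delta t_0}-(\delta+2h_+)\Delta$. On their intersection with the event for $o$, each $i$ is hit in $(r,r+\Delta]$. By Lemma II.4(2), it is silent on $(t_0,r')$. It recovers at $r'$, so no node of $Q$ can be the first in $Q\cup\{o\}$ to broadcast after $t_0$. ∎

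**Proposition III.4.** Suppose that, from any state and with the broadcasts of $o$ suppressed, all nodes outside the reservoir are susceptible after time $1+m/\delta$ with probability at least $\kappa$. Then, as $n\to\infty$,
$$E[N]\le\kappa^{-1}e^{na+mb+o(n)}.$$

*Proof.* Start at a broadcast of $o$, and suppress its broadcasts after $t_0$. Require $\mathcal D$. Require also that every leaf have a mark in $(t_0,t_0+m/\delta]$, which has probability at least $1/e$. Finally, require that the outside be susceptible at time $t_0+1+m/\delta$.

Then $o$ receives no hit after that time. By Lemma II.5(2), with conditional probability at least $ce^{-mb}$ there is no broadcast to suppress. Thus in the true process $o$ never broadcasts after $t_0$ with probability at least $\pi=c\kappa e^{-na-mb-Cn^{3/4}}$.

Group the broadcasts of $o$ into successive windows of length $t_0$, each opened by a broadcast. The expected number of windows is at most $1/\pi$, so $E[N]\le(1+h_+t_0)/\pi$. ∎

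**Theorem III.5.** Under Assumption II.3, the extinction time $\tau_n$ on the complete graph with $n$ nodes satisfies $n^{-1}\log E[\tau_n]\to a(\delta)$.

*Proof.* View the graph as $\mathcal H(n-1,0)$ with the root as hub. The root broadcasts with probability $f(\delta)>0$, so Proposition III.2 gives the lower bound. By (F), the mean time until the next broadcast of $o$ or extinction is always at most $C$. Hence $E[\tau_n]\le C(1+E[N])$, and Proposition III.4 applies with $\kappa=1$. ∎

## IV. Transmission along a Path

In this section we assume that $32h_+\le\min D$, and we write $\theta=\log\delta$.

A *filter* is a reservoir together with a path $w_1,\dots,w_\ell$, where $w_1$ is adjacent to $o$. It *passes* the infection if $w_\ell$ ever broadcasts. An *attempt* begins whenever a broadcast of $o$ finds the whole path susceptible. It ends in success when $w_\ell$ broadcasts, and in failure if the whole path becomes susceptible first.

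In an *ideal* attempt, $o$ is replaced by a restarted node of initial age zero. Let $q_\ell(\delta)$ be its success probability, and put $\psi_\ell(\theta)=\ell^{-1}\log q_\ell(e^\theta)$.

**Lemma IV.1.** Let $K=8\log(128h_+/h_-)/\min D$. On $\log D$,
$$\log\frac{h_-}{2\delta}\le\psi_\ell(\theta)\le\log\frac{64h_+}{\delta},$$
and $\psi_\ell(\theta)+Ke^\theta$ is convex.

*Proof.* During an attempt, let $Z$ be the number of infected path nodes. Let $B$ count the broadcasts of $o$ and of the path after the start, and let $\Gamma=\int(Z+1)\,dt$. Put $z=\delta/(32h_+)\ge1$.

A broadcast raises $Z$ by at most two. While $Z\ge1$, the relative drift of $2^Zz^Be^{\delta\Gamma/8}$ is therefore at most
$$-Z\delta/2+(Z+1)(4zh_++\delta/8)\le0.$$
Hence, at the end of a true or ideal attempt,
$$E[z^Be^{\delta\Gamma/8}]\le2. \tag{4}$$

Success requires $B\ge\ell$, which gives the upper bound on $\psi_\ell$. Success occurs if each $w_j$ broadcasts during its first infectious period. So $q_\ell\ge f(\delta)^\ell\ge(h_-/2\delta)^\ell$, which is the lower bound. Together with (4), this gives
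$$E[e^{\delta\Gamma/8}\mid\text{success}]\le(128h_+/h_-)^\ell.$$
By Jensen's inequality, $\bar\Gamma:=E[\Gamma\mid\text{success}]\le K\ell$.

Let $M$ count the marks of the restarted hub and of infected path nodes during an ideal attempt. These marks have total intensity $\delta(Z+1)$, so $\bar M:=E[M\mid\text{success}]$ is finite. Changing the recovery rate from $e^\theta$ to $e^{\theta'}$ multiplies the likelihood of the attempt by $\exp\bigl((\theta'-\theta)M-(e^{\theta'}-e^\theta)\Gamma\bigr)$. By Jensen's inequality again,
$$\ell\psi_\ell(\theta')\ge\ell\psi_\ell(\theta)+\bar M(\theta'-\theta)-\bar\Gamma(e^{\theta'}-e^\theta).$$
Add $K\ell e^{\theta'}$ to both sides. The right side becomes convex in $\theta'$, and equality holds at $\theta'=\theta$. Thus $\psi_\ell+Ke^\theta$ is a supremum of convex functions. ∎

**Proposition IV.2.** Let a fixed finite graph $U$, possibly empty, be joined to the hub of a filter by an edge. Start at the first broadcast of $o$, with any state on $U$ and the rest of the filter previously susceptible. Let $\ell\to\infty$ with $n/\ell$ and $m/\ell$ bounded away from $0$ and $\infty$, and with
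$$m\ge16\ell\log(2\max D/h_-). \tag{5}$$
Put $\Phi=na+mb+\ell\psi_\ell$ and fix $\epsilon>0$. The probability of passing tends to $0$ on $\{\Phi\le-\epsilon\ell\}$ and to $1$ on $\{\Phi\ge\epsilon\ell\}$, uniformly in $\delta$ and in the state on $U$.

*Proof.* We first show that for large $\ell$ every attempt succeeds with conditional probability in $[q_\ell/2,2q_\ell]$. Run an ideal attempt on the same clocks, and let $t=m/(2\delta)$ and $\Delta=e^{-m/4}$. By Lemma II.4(2), the two attempts agree unless one of the following happens.

- The ideal attempt lasts beyond time $t$. Then $\delta\Gamma\ge m$, which has probability at most $2e^{-m/8}$ by (4).
- The event of Lemma III.1 with $\xi=m/2$ fails.
- The $\Delta$-shadow of some mark of $o$ in $(0,t]$ contains a point. This has probability at most $h_+me^{-m/4}$.

The total probability is at most $Ce^{-m/8}$. By (5) and Lemma IV.1, this is at most $Ce^{-m/16}q_\ell$, which proves the claim.

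The probability of passing is therefore at most $2q_\ell E[N]$. Suppose the broadcasts of $o$ are suppressed. Then $U$ is cleared in one time unit if each of its nodes has a mark and no point. The mean number of infected path nodes decays at rate at least $\delta-2h_+\ge\delta/2$, so it is at most $\ell e^{-m/2}$ at time $m/\delta$. Proposition III.4 thus applies with $\kappa$ independent of $\ell$, and the probability of passing is at most $e^{\Phi+o(\ell)}$.

Conversely, consider the time from the start of an attempt until the next attempt, a success, or extinction. By (4) and (F), its conditional mean is at most a constant $C_U$. Let $k=\lceil\ell/q_\ell\rceil$ and $L=\ell k$. If the infection does not pass, then either the first $k$ attempts all fail, or $\zeta$ is bounded by the sum of fewer than $k$ such times. By Markov's inequality and Proposition III.2, this has probability at most
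$$e^{-\ell/2}+C_U/\ell+\Pr(\zeta\le L)\le o(1)+e^{-\Phi+o(\ell)}.\qquad∎$$

## V. Survival Sets with Two Phases

Fix a compact interval $J\subset(0,\infty)$. After rescaling time, we may assume that $J\subset(1,\infty)$. Choose compact intervals $\Theta,\Theta'\subset(0,\infty)$ with $\log J$ in the interior of $\Theta$ and $\Theta$ in the interior of $\Theta'$. Let $D=e^{\Theta'}$. We use the distribution
$$\Pr(T>t)=pe^{-\lambda t}+(1-p)e^{-pt/\lambda}, \tag{6}$$
choosing first $\lambda$ large and then $p$ small. Dots denote derivatives in $\theta$. In this section, $c$ and $C$ do not depend on $p$ or $\ell$.

**Lemma V.1.** There are $\lambda>1$ and $0<\nu_-<\nu_+<1$ with the following property. For all small $p$ and all $\nu\in[\nu_-,\nu_+]$, the functions $g_\nu=(a+\nu b)/p$ satisfy, on $\Theta$,
$$c\le g_\nu\le C,\qquad\ddot g_\nu\ge c,\qquad\dot g_{\nu_-}\ge c,\qquad\dot g_{\nu_+}\le-c.$$

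*Proof.* The function
$$\frac{f(\delta)}p=\frac{\lambda}{\lambda+\delta}+\frac{1-p}{p+\lambda\delta}$$
is analytic in $(p,\delta)$ near $\{0\}\times D$. Its value at $p=0$ is $v=\lambda/(\lambda+\delta)+1/(\lambda\delta)$. Hence $a/p$ extends analytically to $p=0$ with value $-\dot v$. By (1) and the implicit function theorem applied to $\beta/p$, the function $b/p$ extends analytically with value $v$.

Thus, as $p\to0$, $g_\nu$ converges in $C^2(\Theta)$ to the positive function $-\dot v+\nu v$, uniformly in $\nu$. As $\lambda\to\infty$, we have $\lambda(v-1)\to-2\sinh\theta$ in $C^3(\Theta)$. Therefore
$$\lambda(-\dot v+\nu v-\nu)\to2(\cosh\theta-\nu\sinh\theta)\quad\text{in }C^2(\Theta).$$
Choose $0<\nu_-<\min_\Theta\tanh$ and $\max_\Theta\tanh<\nu_+<1$. The last limit has a positive second derivative. Its first derivative is positive for $\nu=\nu_-$ and negative for $\nu=\nu_+$. It remains to take $\lambda$ large. ∎

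The next lemma tunes a filter to any interval, however short, without changing the distribution.

**Lemma V.2.** For all sufficiently small $p$, the following holds. For every $\ell$ and all $s<t$ in $\Theta$, there are $\nu\in[\nu_-,\nu_+]$ and $\alpha\in[c\log(1/p),C\log(1/p)]$ such that $\Psi=\alpha g_\nu+\psi_\ell$ satisfies
$$\Psi(\theta)\le(\theta-s)(\theta-t)\ \text{ on }[s,t],\qquad\Psi(\theta)\ge(\theta-s)(\theta-t)\ \text{ on }\Theta\setminus[s,t].$$

*Proof.* We have $h_-=p/\lambda$ and $h_+\le2p\lambda$, so Lemma IV.1 applies for small $p$. It gives $K\le C$ and $|\psi_\ell-\log p|\le C$ on $\Theta'$. The function $\psi_\ell-\log p+Ke^\theta$ is convex and bounded on $\Theta'$. Hence $\psi_\ell$ is $C$-Lipschitz on $\Theta$, and $\log(-\psi_\ell)$ has Lipschitz constant at most $C/\log(1/p)$ there.

By Lemma V.1, for small $p$ the increment of $\log(-\psi_\ell)$ from $s$ to $t$ lies between those of $\log g_{\nu_+}$ and $\log g_{\nu_-}$. The intermediate value theorem gives $\nu$ with
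$$g_\nu(t)/g_\nu(s)=\psi_\ell(t)/\psi_\ell(s).$$
Put $\alpha=-\psi_\ell(s)/g_\nu(s)$. This lies in the stated range, and $\Psi(s)=\Psi(t)=0$.

For small $p$ we have $\alpha\ddot g_\nu\ge Ke^\theta+2$ on $\Theta$. Then $\Psi-(\theta-s)(\theta-t)$ is convex by Lemma IV.1. Since it vanishes at $s$ and $t$, both inequalities follow. None of the conditions on $p$ involves $s$, $t$ or $\ell$. ∎

We can now prove the main result.

**Theorem V.3.** For every compact interval $J\subset(0,\infty)$, there is a mixture of two exponential distributions for $T$ with the following property. A set $F\subset J$ equals $\mathcal S(\mathcal G)\cap J$ for some connected, locally finite graph $\mathcal G$ if and only if $F$ is $F_\sigma$.

*Proof.* Necessity is Proposition II.2. For sufficiency, use (6). Given $s$, $t$ and $\ell$, take $\alpha,\nu$ from Lemma V.2 and form the filter with
$$n=\lceil\alpha\ell/p\rceil,\qquad m=\nu\alpha\ell/p.$$
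Since $m/\ell\ge cp^{-1}\log(1/p)$, condition (5) holds for small $p$. Fix such a $p$, depending only on $J$. Then $n/\ell$ and $m/\ell$ are bounded away from $0$ and $\infty$, and $\Phi=\ell\Psi+O(1)$.

Take $s_k,t_k,\epsilon_k$ from Lemma I.1 applied to $\log F$. We build a chain of filters, the $k$th being tuned to $[s_k,t_k]$. The first hub $o_1$ is the root, and the last path node of the $k$th filter is the next hub $o_{k+1}$.

When the $k$th filter is chosen, the part $U$ of the graph preceding $o_k$ is already fixed and finite. By Proposition IV.2 and Lemma V.2, we can take its length so large that, for every state on $U$ and every $\theta\in\Theta$, it passes with probability

- at least $1-2^{-k}$ if $(\theta-s_k)(\theta-t_k)\ge\epsilon_k$;
- at most $2^{-k}$ if $(\theta-s_k)(\theta-t_k)\le-\epsilon_k$.

Let $A_k$ be the event that $o_k$ ever broadcasts. These events decrease, each has positive probability by (F), and the survival probability is $\lim_k\Pr(A_k)$. No node beyond $o_{k+1}$ is infected before $o_{k+1}$ broadcasts. By the strong Markov property, the two bounds therefore apply to $\Pr(A_{k+1}\mid A_k)$.

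If $\delta\in F$, the first bound holds for all large $k$, and the limit is positive. If $\delta\in J\setminus F$, the second holds infinitely often, and the limit is zero. ∎

**Remark V.4.** Two phases are the minimum. With one phase, ages play no role and adding marks can only remove infections, so $\mathcal S(\mathcal G)$ is an interval or empty.

**Remark V.5.** The same distribution gives a statement about finite networks. Let $F_+,F_-\subset J$ be disjoint compact sets, and let $\epsilon>0$. Cover $\log F_-$ by finitely many intervals $W$ such that $4W\subset\Theta$ misses $\log F_+$. Chain sufficiently long filters tuned to the intervals $2W$, and attach many leaves to the final node. Given that the root broadcasts, the following holds with probability at least $1-\epsilon$: the fraction of nodes ever infected exceeds $1-\epsilon$ if $\delta\in F_+$, and is below $\epsilon$ if $\delta\in F_-$.

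## VI. Networks of Bounded Degree

The graphs of Section V have unbounded degrees. We now show that arbitrarily many transitions also occur on *quasi-transitive* graphs, whose automorphism groups have finitely many orbits on the nodes.

**Theorem VI.1.** Let $F_+,F_-\subset(0,\infty)$ be disjoint compact sets. There are a finite mixture of exponential distributions and a quasi-transitive graph $\mathcal G$ of bounded degree such that $F_+\subset\mathcal S(\mathcal G)$ and $F_-\cap\mathcal S(\mathcal G)=\emptyset$.

*Proof.* **The distribution.** Let $D$ contain $F_+\cup F_-$. Take a real trigonometric polynomial $P$ that is positive on $\log F_+$ and negative on $\log F_-$. The density $\chi(\theta)=e^\theta/(1+e^\theta)^2$ has the nonvanishing Fourier transform $\pi\omega/\sinh\pi\omega$. Hence $P=\chi*P_1$ for a real trigonometric polynomial $P_1$. After scaling $P$, we may assume that $1+P_1>0$.

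Approximating $1+P=\chi*(1+P_1)$ by a finite Riemann sum, we obtain positive $\mu_j,\lambda_j,\mu,\epsilon$ such that
$$u(\theta)=\sum_j\mu_j\chi(\theta-\log\lambda_j)+\mu e^{-\theta}$$
exceeds $1+2\epsilon$ on $\log F_+$ and is below $1-2\epsilon$ on $\log F_-$.

Let $T$ have rate $\lambda_j$ with probability $p\mu_j$, and rate $p\mu$ with the remaining probability. As in Lemma V.1, $a/p\to u$ uniformly as $p\to0$. Also $cp\le h_-\le h_+\le Cp$, with constants independent of $p$.

**The graph.** Make each vertex of the 3-regular tree the hub of a copy of $\mathcal H(n,0)$, and subdivide each edge by $\ell$ nodes. The root is a hub, and $n=\lceil\ell p^{-1}\log(1/p)\rceil$. We fix $p$ small and then take $\ell$ large. Then
$$e^{na}\ge p^{-(1+\epsilon)\ell}\ \text{ on }F_+,\qquad e^{na}\le Cp^{-(1-\epsilon)\ell}\ \text{ on }F_-.$$

**Extinction on $F_-$.** Label each infection of a path node by the last hub in its chain of infectors. Fix a time $t$, and let $N_x$ be the expected number of broadcasts of the hub $x$ by that time. Since degrees and rates are bounded, $\sum_xN_x<\infty$.

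Along a path leaving $x$, let $B_j$ be the expected number of $x$-labeled broadcasts of the $j$th node by time $t$. Set $B_0=N_x$ and $B_{\ell+1}=0$. An infection produces at most $h_+/\delta$ broadcasts on average, so $B_j\le(h_+/\delta)(B_{j-1}+B_{j+1})$. Backward induction gives $B_j\le(2h_+/\delta)B_{j-1}$, and hence $B_\ell\le(Cp)^\ell N_x$.

Group the broadcasts of $x$ into successive windows of length $3t_0$, each opened by a broadcast. Measuring time from its opening, call a window *closing* if

- the event $\mathcal D$ of Lemma III.3 occurs;
- $x$ has no point in $(t_0,3t_0]$ and has a mark in $(2t_0,3t_0]$;
- no $x$-labeled infection remains at time $2t_0$.

Given the first two conditions, the mean number of $x$-labeled infections at time $2t_0$ is at most $3\ell e^{-\delta t_0/2}\le1/2$. So each window is closing with conditional probability at least $e^{-na-o(n)}$.

After a closing window, $x$ can broadcast again only if it has received a hit with another hub's label since time $2t_0$ of that window. Its first broadcast also needs such a hit, unless $x$ is the root. Thus the number of closing windows opened by time $t$ is at most the number of such hits, plus one at the root. Taking expectations and summing,
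$$\sum_xN_x\le e^{na+o(n)}\Bigl(1+3(Cp)^\ell\sum_xN_x\Bigr).$$
The coefficient of the sum on the right is at most $(Cp^\epsilon)^\ell e^{o(\ell)}<1/2$. So $\sum_xN_x$ is bounded uniformly in $t$, and almost surely only finitely many hubs broadcast.

**Survival on $F_+$.** Orient the tree away from the root, and select two children of each hub. Give each hub two independent sets of clocks, one used up to its first broadcast and one used afterwards.

The *block* of $x$ consists of the second clocks of $x$, the first clocks of its two children, and the clocks of its set $Q$ and of the two connecting paths. None of these is used before $x$ first broadcasts. We may therefore start them all at that moment, which we call time $0$. Different blocks are then independent.

Let $L=p^{-(1+\epsilon/2)\ell}$. By (2), with probability tending to one there is no bad time in $[0,L]$. With probability tending to one, every node of $Q$ also has a mark in $(s,s+\ell^2]$ for every $s\in[0,L]$. Assume both events.

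Put $s_0=0$, and let $s_{j+1}$ be the first broadcast after $s_j$ of some $Y_i$, $i\in Q$, that has had no mark since $s_j$. If $s_j\le L$, then $s_{j+1}$ exists and is at most $s_j+\ell^2$. By induction and Lemma II.4(1), these are true broadcasts, whatever happens outside the block. Using only the clocks of $Q$, we can thus select at least $L/(2\ell^2)$ times, at least two units apart, at which $x$ is infected.

Let $x=w_0,\dots,w_{\ell+1}$ be the path to a child, and let $s$ be a selected time. Suppose that each $w_j$ has no mark in $(s+j-1,s+j+1)$ and has a sure point in $(s+j,s+j+1)$. Then the child has broadcast by time $s+\ell+2$. Given the clocks of $Q$, these events are independent for different $s$, and each has probability at least $(cp)^{\ell+2}$.

For small $p$ we have $L(cp)^{\ell+2}/\ell^2\to\infty$. So for large $\ell$, an event of the block with probability above $1/2$ ensures that both children broadcast if $x$ does. Site percolation on the binary tree now gives survival. ∎

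## VII. Numerical Example

We illustrate Theorem III.5 with an equal mixture of exponential distributions of rates $100$ and $0.01$. The table lists the mean number of broadcasts per infection and the exponent $a(\delta)$, both evaluated from their closed forms.

| $\delta$ | 0.1 | 1 | 70 | 1000 |
|---|---|---|---|---|
| $f(\delta)/(1-f(\delta))$ | 1.198 | 1.000 | 0.417 | 0.048 |
| $a(\delta)$ | 0.096 | 0.020 | 0.188 | 0.044 |

Raising the recovery rate from $1$ to $70$ more than halves the number of broadcasts per infection, which is the quantity controlled by the stability condition of [1]. On a large complete graph, where that condition fails at both rates, the same change multiplies the logarithm of the mean extinction time by more than nine.

## VIII. Conclusion

We have shown that the SIS model with phase-type transmissions need not have a critical recovery rate. On any compact interval of rates, one two-phase distribution produces exactly the $F_\sigma$ sets as survival sets of locally finite graphs. With more phases, arbitrarily many transitions occur on graphs of bounded degree. The sufficient conditions of [1] are unaffected, but outside the range they certify, faster curing can turn extinction into survival.

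Our proofs use the simultaneous transmission to all neighbors specified in [1]. We leave open the variant with independent clocks on the edges, and whether every $F_\sigma$ set can be realized with bounded degrees.
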